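# Optimal Leverage-Based Sampling When the Cost Is the Number of Nonzeros Read

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized methods for the canonical polyadic decomposition of a sparse tensor solve each least squares subproblem from a sample of fibers. Their theory counts fibers, but their running time follows the number of nonzeros in those fibers. We determine how many nonzeros must be read. Suppose fiber $i$ has $c_i$ nonzeros and leverage score $\ell_i$. For small $\epsilon$, the least expected cost of a solution with expected relative error $\epsilon$ is
$$(1+o(1))\sum_i c_i\,\frac{\ell_i}{\ell_i+\epsilon},$$
whenever this sum is large compared with the size of the output. This holds for every design matrix and every sparsity pattern. The lower bound covers adaptive methods that read individual entries. The matching method reads whole fibers, ignores their lengths, and can be run implicitly on Khatri-Rao products. It follows that leverage score sampling with repeated rows combined is asymptotically within a factor of 1.3 of optimal. We also find the sharp cost when the fiber norms are known. For sparser problems, we characterize the cost up to constants by a semidefinite program.

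## 1. Introduction

The canonical polyadic (CP) decomposition of a tensor is usually computed by alternating least squares. Larsen and Kolda [12] made this much faster on tensors with billions of nonzeros by sampling the rows of each subproblem according to leverage score bounds. They also introduced two tools for concentrated scores: combining repeated rows, and including high-probability rows deterministically.

Their experiments point to a cost that the theory does not measure. Extracting the sampled fibers usually dominates the running time, and the solve time follows the number of nonzeros extracted [12, Section 7.1]. On the Amazon tensor, $2^{17}$ samples from more than $10^{12}$ fibers can contain on the order of a tenth of all nonzeros, which matches the observed speedup [12, Section 7.4].

This suggests a question. *For a given subproblem, how many nonzeros must any method read?* One might expect to gain by avoiding long fibers, reading only parts of fibers, or adapting to the values seen so far. We show that, in the worst case over the values, none of these helps to leading order unless the problem is extremely sparse.

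### 1.1. The cost of a CP least squares solve

For a $(d+1)$-way tensor, the subproblem is
$$\min_{B\in\mathbb R^{n\times r}}\|ZB^\top-Y\|_F^2,\qquad Z=A_d\odot\cdots\odot A_1\in\mathbb R^{N\times r},\quad Y\in\mathbb R^{N\times n}.\tag{1.1}$$
Here $\odot$ is the Khatri-Rao product (KRP), and the rows of $Y$ are the fibers of the tensor in the mode being updated. Let $c_i$ be the number of nonzeros in row $i$ of $Y$, and let $\ell_i$ be the leverage score of row $i$ of $Z$. Define
$$P(\epsilon)=\sum_{i=1}^N c_i\,\frac{\ell_i}{\ell_i+\epsilon}.\tag{1.2}$$

Fix $Z$ and the sparsity pattern of $Y$. Consider the methods whose expected squared residual is at most $1+\epsilon$ times the optimum for all values on that pattern. We prove that the least expected number of nonzeros read, in the worst case over the values, lies between
$$\Big(1-4\big(nr/P(\epsilon)\big)^{1/3}\Big)P(\epsilon)\qquad\text{and}\qquad\Big(1+6\sqrt\epsilon+8\epsilon\lceil\log_2 8r\rceil\Big)P(\epsilon).$$
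The optimal rule makes the *odds* of reading a fiber proportional to its leverage score.

### 1.2. Related work

Sampling by products of factor leverage scores [3, 12] needs $O(r^d/\epsilon)$ rows for small $\epsilon$ [12]. Bharadwaj et al. [1] sample efficiently from the exact leverage scores of a KRP, which reduces this to $O(r/\epsilon)$. Both [12] and [1] note that the cost on a sparse tensor is hard to predict.

Larsen and Kolda conjectured that their two tools would lead to better bounds. Their follow-up [13] and Hayashi et al. [9] show that deterministic inclusion reduces the number of random draws in proportion to the probability mass removed. These are upper bounds on numbers of rows.

Chen and Price [2] proved that $\Theta(r/\epsilon)$ rows are necessary and sufficient for the worst design matrix. Dereziński et al. [4] study minimax row sampling, and Gajjar et al. [5] give upper and lower bounds for constrained problems. To our knowledge, no earlier lower bound for adaptive methods matches an upper bound for each design matrix and each assignment of costs.

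Several of our ingredients come from statistics. We use Horvitz–Thompson weights [11]. The probabilities in Section 4.4 have the form of the classical cost-optimal allocation in survey sampling [8], whose optimality among unbiased estimators is studied in [7]. Square roots of leverage scores were proposed by Ma et al. [14] under a statistical model. Our main lower bound adapts the proof of the van Trees inequality [6].

### 1.3. Our contributions

- We determine the optimal cost with leading constant one, for every design matrix and arbitrary row costs; see Theorem 4.2. Section 4.2 implements the method for KRP matrices.
- We quantify the two tools of [12]. With exact scores, combining repeated rows is asymptotically within a factor of 1.3 of every possible method, and hybrid sampling is within a factor of 2; see Proposition 4.3.
- When the fiber norms are known, we show that a hybrid rule based on square roots of leverage scores is asymptotically optimal, even among biased and adaptive methods; see Theorem 4.4.
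- When $P(\epsilon)$ is small, leverage scores can be suboptimal by an arbitrary factor. We give scores that are optimal up to constants in this case too; see Theorem 5.1.

## 2. Background on least squares and the cost model

Except in Section 4.2, $Z$ is any $N\times r$ matrix of rank $r$. Let $U$ be an orthonormal basis for its range, with rows $u_i^\top$, so that $\ell_i=\|u_i\|^2$. We represent a solution by $\Theta\in\mathbb R^{r\times n}$, where $U\Theta=ZB^\top$. Set
$$\Theta_*=U^\top Y,\qquad R=Y-U\Theta_*,\qquad \mathcal R=\|R\|_F,\qquad \mathcal E(\Theta)=\|\Theta-\Theta_*\|_F^2 .$$
We call $\mathcal E$ the *excess*, because
$$\|U\Theta-Y\|_F^2=\mathcal R^2+\mathcal E(\Theta).\tag{2.1}$$

**Definition 2.1.** Fix $Z$ and costs $c_1,\dots,c_N\ge0$. A matrix $Y$ is *admissible* if its rows with $c_i=0$ vanish.

A *method* knows $Z$ and the costs. It reads rows of $Y$ one at a time, possibly at random and adaptively, and then outputs some $\Theta$. If it reads the set $Q$, it pays $c(Q)=\sum_{i\in Q}c_i$.

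The method is *$\epsilon$-accurate* if $\mathbb E\,\mathcal E(\Theta)\le\epsilon\mathcal R^2$ for every admissible $Y$. We write $\mathrm{OPT}(\epsilon)$ for the infimum of $\sup_Y\mathbb E\,c(Q)$ over $\epsilon$-accurate methods.

Throughout, $\epsilon\in(0,1)$, $P(\epsilon)$ is given by (1.2), and
$$c_{\max}=\max_ic_i,\qquad \kappa=r\,c_{\max},\qquad m=\lceil\log_2 8r\rceil .$$
Our upper bounds hold for any number of columns of $Y$. Our lower bounds need only one column.

**Remark 2.2 (Reading individual entries).** Let $E\subseteq[N]\times[n]$ be a sparsity pattern with $c_i$ positions in row $i$. Stacking the columns of $Y$ turns (1.1) into a one-column problem with design $I_n\otimes Z$. This design has rank $nr$, and entry $(i,j)$ has leverage score $\ell_i$. Give cost 1 to the entries in $E$ and cost 0 to the others. Then $P(\epsilon)$ is unchanged and $\kappa=nr$. Our lower bounds therefore also apply to methods that know the pattern and pay only for the individual nonzeros they read.

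## 3. Tools for sampling with prescribed odds

In this section, $V\in\mathbb R^{N\times r}$ has rows $v_i^\top$, and $\alpha=\|U-V\|_2^2$. We take $V=U$ until Section 5.

### 3.1. A correction step

**Definition 3.1.** Given $\eta>0$, form a set $S$ by including each row independently with probability
$$\pi_i=\frac{\|v_i\|^2}{\|v_i\|^2+\eta}.$$
Let $D$ be diagonal, with $D_{ii}=1/\pi_i$ for $i\in S$ and $D_{ii}=0$ otherwise. The *$\eta$-correction* of $\Theta$ is
$$\Theta^+=\Theta+V^\top D\,(Y-U\Theta).$$

A correction reads only the rows in $S$. As in [3], it samples a matrix product and uses the exact Gram matrix. The choice of $\pi_i$ gives the identity
$$(1-\pi_i)\|v_i\|^2=\eta\,\pi_i.\tag{3.1}$$

**Lemma 3.2.** *For fixed $\Theta$, we have $\mathbb E\,\mathcal E(\Theta^+)\le(\alpha+\eta)\big(\mathcal R^2+\mathcal E(\Theta)\big)$.*

*Proof.* Let $R_0=Y-U\Theta$. Since $\Theta_*=\Theta+U^\top R_0$,
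$$\Theta^+-\Theta_*=(V-U)^\top R_0+V^\top(D-I)R_0 .$$
The first term is deterministic, with squared norm at most $\alpha\|R_0\|_F^2$. The second is a sum of independent centered terms. By (3.1), its expected squared norm is
$$\sum_{v_i\ne0}\Big(\frac1{\pi_i}-1\Big)\|v_i\|^2\|R_0(i,:)\|^2\le\eta\|R_0\|_F^2 .$$
Add the two bounds and apply (2.1). ∎

### 3.2. A pilot solution

Corrections need a starting point whose excess is $O(\mathcal R^2)$, even when $\mathcal R$ is much smaller than $\|Y\|_F$.

**Lemma 3.3.** *If $\alpha\le1/4$, there is a nonadaptive method with $\mathbb E\,\mathcal E\le8\mathcal R^2$ that reads row $i$ with probability at most $8m\|v_i\|^2$.*

*Proof.* Start from zero and apply $m$ independent corrections with $\eta=1/4$. The result is $LY$, where $L$ is a random matrix that does not depend on $Y$. Since $\alpha+\eta\le1/2$, iterating Lemma 3.2 with right-hand sides $U$ and $R$ gives, respectively,
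$$\mathbb E\|LU-I\|_F^2\le2^{-m}r\le\tfrac18,\qquad \mathbb E\|LR\|_F^2\le\mathcal R^2 .$$
By Markov's inequality, $\|LU-I\|_F\le1/2$ with probability at least $1/2$. This event can be checked without reading $Y$. Redraw the samples until it holds, and output
$$(LU)^{-1}LY=\Theta_*+(LU)^{-1}LR .$$
We have $\|(LU)^{-1}\|_2\le2$, and conditioning at most doubles the expectation of a nonnegative variable. Hence the expected excess is at most $8\mathcal R^2$, and row $i$ is read with probability at most $2\cdot m\cdot4\|v_i\|^2$. ∎

## 4. Optimal cost of leverage-based sampling

### 4.1. A trade-off between cost and error, and the main theorem

Our sharp lower bounds come from the following lemma, which is proved in Appendix A.

**Lemma 4.1.** *Let $\lambda>0$ and $w_1,\dots,w_N\ge0$, with $w_i=0$ whenever $c_i=0$. Set*
$$\pi_i=\min\Big\{1,\ \lambda w_i\sqrt{\ell_i/c_i}\Big\},\qquad P=\sum_ic_i\pi_i,\tag{4.1}$$
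*where $\pi_i=0$ if $c_i=0$. There is a distribution on vectors $y\in\mathbb R^N$ with $|y_i|=w_i$ under which every method satisfies*
$$\mathbb E\big[c(Q)+\lambda^2\mathcal E\big]\ge\sum_ic_i\pi_i(2-\pi_i)-4\kappa^{1/3}P^{2/3}.$$

The matching method uses $V=U$ and independent samples in its three steps.

> **Algorithm 1.** Least squares by sampling with leverage odds
>
> 1. Compute $\Theta_0$ by Lemma 3.3.
> 2. Let $\Theta_1$ be the $\eta_1$-correction of $\Theta_0$, where $\eta_1=\sqrt\epsilon/3$.
> 3. Return the $\eta_2$-correction $\Theta_2$ of $\Theta_1$, where $\eta_2=\epsilon/(1+3\sqrt\epsilon)$.

**Theorem 4.2 (Optimal Cost).** *For every $Z$, all costs, and every $\epsilon\in(0,1)$,*
$$P(\epsilon)-4\kappa^{1/3}P(\epsilon)^{2/3}\ \le\ \mathrm{OPT}(\epsilon)\ \le\ \big(1+6\sqrt\epsilon+8m\epsilon\big)P(\epsilon).$$
*Algorithm 1 achieves the upper bound and does not use the costs.*

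*Proof.* Lemmas 3.2 and 3.3 give
$$\mathbb E\,\mathcal E(\Theta_1)\le9\eta_1\mathcal R^2=3\sqrt\epsilon\,\mathcal R^2,\qquad \mathbb E\,\mathcal E(\Theta_2)\le\eta_2(1+3\sqrt\epsilon)\mathcal R^2=\epsilon\mathcal R^2 .$$
Let $\pi_i=\ell_i/(\ell_i+\epsilon)$ and $\pi_i'=\ell_i/(\ell_i+\eta_2)$, so that $\pi_i'\le(\epsilon/\eta_2)\pi_i$. By independence and (3.1), row $i$ is read with probability at most
$$\pi_i'+(1-\pi_i')\Big(8m+\frac1{\eta_1}\Big)\ell_i=\pi_i'\Big(1+8m\eta_2+\frac{\eta_2}{\eta_1}\Big)\le\pi_i\big(1+6\sqrt\epsilon+8m\epsilon\big).$$
Multiplying by $c_i$ and summing proves the upper bound.

For the lower bound, apply Lemma 4.1 with $\lambda=1$ and $w_i^2=c_i\ell_i/(\ell_i+\epsilon)^2$. Then (4.1) gives the same $\pi_i$ as above, and $P=P(\epsilon)$. Since $\mathcal R^2\le\|y\|^2$, an $\epsilon$-accurate method has
$$\mathbb E\,\mathcal E\le\epsilon\sum_iw_i^2=\sum_ic_i\pi_i(1-\pi_i).$$
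Subtracting this from the bound in Lemma 4.1 completes the proof. ∎

Thus $\mathrm{OPT}(\epsilon)=(1+o(1))P(\epsilon)$ when $\epsilon\log2r\to0$ and $\kappa/P(\epsilon)\to0$. By Remark 2.2, we also obtain the bounds stated in Section 1.1.

For unit costs, $P(\epsilon)\le r/\epsilon$, with equality in the limit of uniformly small scores. So for expected error and $\epsilon\log 2r\to0$, the constant in the $\Theta(r/\epsilon)$ bound of [2] is one.

### 4.2. Implicit sampling for KRP matrices

Algorithm 1 does not need to visit all $N$ rows. The Gram matrix $G=Z^\top Z$ is the Hadamard product of the matrices $A_k^\top A_k$. With $U=ZG^{-1/2}$, any single $u_i$ and $\ell_i$ can be computed in $O(dr+r^2)$ operations.

Suppose that the factors have full column rank. The bounds $\bar\ell_i=\prod_k\ell_{i_k}(A_k)$ satisfy $\ell_i\le\bar\ell_i$ and $\sum_i\bar\ell_i=r^d$, and one can sample from them mode by mode [12, Section 5]. We draw the set $S$ of an $\eta$-correction as follows.

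1. Draw a Poisson number of multi-indices, with mean $r^d/\eta$, from the distribution $\bar\ell_i/r^d$.
2. Combine repeats. Row $i$ is now present independently with probability $1-e^{-\bar\ell_i/\eta}$.
3. Keep each present row with probability $\pi_i/(1-e^{-\bar\ell_i/\eta})$.

The last ratio is at most one because $1-e^{-t}\ge t/(1+t)$. None of these steps touches the tensor. The factor $r^d$ therefore affects only the work of choosing indices, and the exact sampler of [1] lowers the mean in the first step to $r/\eta$. Once $S$ is chosen, the correction costs $O\big(r\,c(S)+(|S|+n)r^2\big)$ operations.

### 4.3. Combining repeated rows and hybrid sampling

Consider the sketches of [12] with $s$ samples, exact probabilities $p_i=\ell_i/r$, and repeated rows combined. The deterministic set is $\mathcal D=\emptyset$ for *random* sampling and $\mathcal D=\{i:p_i>1/s\}$ for *hybrid* sampling. Assume $p_{\rm det}=\sum_{i\in\mathcal D}p_i<1$, and put
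$$\eta=\frac{r(1-p_{\rm det})}{s-|\mathcal D|},\qquad\gamma=\sqrt{2\eta\ln(r/\eta)} .$$
Let $D$ be the diagonal matrix of squared row weights. Rows in $\mathcal D$ have $D_{ii}=1$, and each random draw of row $i$ adds $\eta/\ell_i$ to $D_{ii}$. To obtain a guarantee in expectation, we redraw the sample, before reading, until $U^\top DU\succeq(1-\gamma)I$.

**Proposition 4.3.** *As $\eta\log2r\to0$, the solution of the sketched problem is $\epsilon$-accurate with $\epsilon=(1+o(1))\eta$. Its expected cost is at most $(1.3+o(1))P(\epsilon)$ for random sampling and $(2+o(1))P(\epsilon)$ for hybrid sampling.*

*Proof.* We use the matrix Chernoff bound [15]. If independent positive semidefinite $r\times r$ matrices have norm at most $\eta$ and their sum has mean $I$, then the sum has an eigenvalue below $1-\gamma$ with probability at most $re^{-\gamma^2/(2\eta)}$.

Each random draw contributes a matrix of norm $\eta$ to $U^\top DU$, and the deterministic part can be split into pieces of norm at most $\eta$. So a sample is rejected with probability at most $\eta$.

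The error is $(U^\top DU)^{-1}U^\top DR$. Before conditioning, $U^\top DR$ has mean zero, and summing variances over the draws gives $\mathbb E\|U^\top DR\|_F^2\le\eta\mathcal R^2$. We may therefore take $\epsilon=\eta/\big((1-\gamma)^2(1-\eta)\big)$.

Conditioning increases the cost by at most a factor $1/(1-\eta)$, and $P(\eta)\le(\epsilon/\eta)P(\epsilon)$. It remains to compare the unconditioned probability of reading row $i$ with $t/(1+t)$, where $t=\ell_i/\eta$.

For hybrid sampling, $p_{\rm det}\ge|\mathcal D|/s$ gives $\eta\le r/s$, so $t>1$ on $\mathcal D$. Outside $\mathcal D$, the expected number of draws of row $i$ is $t$. The probability is thus at most $\min\{1,t\}\le2t/(1+t)$.

For random sampling, the probability is $1-(1-t/s)^s$. If $t\ge4$, it is at most $1\le1.25\,t/(1+t)$. If $t<4$, it is $(1+o(1))(1-e^{-t})$ uniformly, since $s\to\infty$. The function $(1-e^{-t})(1+t)/t$ is maximized at the positive root $t\approx1.793$ of $e^t=1+t+t^2$, where its value is $1.298\ldots$ ∎

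Without either tool, the expected number of nonzeros processed is about $\sum_ic_i\ell_i/\epsilon$, which can exceed $P(\epsilon)$ by a factor of order $1/\epsilon$. The improvement conjectured in [12] can therefore be large. In the regime of Theorem 4.2, combining repeats already obtains all of it up to a factor of 1.3. This comparison concerns the worst case over the values. Deterministic inclusion can still help much more on particular data.

### 4.4. Sampling when the fiber norms are known

The norms $w_i=\|Y(i,:)\|$ can be computed once, before the iterations begin. Knowing them changes the optimal rule. We use an absolute error budget here. This is comparable to a relative one when $\mathcal R$ is a constant fraction of $\|Y\|_F$, as it is for the sparse tensors in [12].

**Theorem 4.4 (Known Norms).** *Fix $w$ and $\lambda$ as in Lemma 4.1, define $\pi_i$ and $P$ by (4.1), and let*
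$$\Delta=\sum_{\pi_i>0}\ell_iw_i^2\,(1/\pi_i-1).$$
*Among methods with $\mathbb E\,\mathcal E\le\Delta$ for every $Y$ with row norms $w_i$, the least worst-case expected cost lies between $P-4\kappa^{1/3}P^{2/3}$ and $P$.*

*Proof.* Include row $i$ in $S$ independently with probability $\pi_i$, and output $\sum_{i\in S}u_iY(i,:)/\pi_i$. This estimate is unbiased, its expected excess is $\Delta$, and its expected cost is $P$. For the lower bound, note that $\lambda^2\Delta=\sum_ic_i\pi_i(1-\pi_i)$ and apply Lemma 4.1. ∎

If all nonzeros have magnitude one, then $w_i^2=c_i$, and the rule for nonempty fibers is $\pi_i=\min\{1,\lambda\sqrt{\ell_i}\}$. It has a deterministic threshold as in [12], but it uses the square roots of the scores. By Remark 2.2, the lower bound holds with $\kappa=nr$ for $\pm1$ entries on any prescribed pattern.

## 5. Optimal cost for very sparse problems

Some condition such as $P(\epsilon)\gg\kappa$ is necessary in Theorem 4.2. To see this, let $n=1+1/\epsilon$ be an integer, and let $Z$ consist of $nk$ stacked copies of $I_r$. Support column $j$ of $Y$ on the $j$th group of $k$ copies. Then $\|\Theta_*\|_F^2\le\|Y\|_F^2/n$, so the output zero is $\epsilon$-accurate and nothing needs to be read. Yet $P(\epsilon)\to(n-1)r$ as $k\to\infty$.

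The remedy is to allow a small bias. Define
$$\Gamma(\epsilon)=\min\Big\{\sum_{\ell_i\le\epsilon}c_i\|v_i\|^2\ :\ \sum_{\ell_i\le\epsilon}(u_i-v_i)(u_i-v_i)^\top\preceq\epsilon I\Big\},\qquad 
\mathcal S(\epsilon)=\sum_{\ell_i>\epsilon}c_i+\frac{\Gamma(\epsilon)}\epsilon.\tag{5.1}$$
The minimization is a semidefinite program. The choice $v_i=u_i$ gives the hybrid cost $\sum_ic_i\min\{1,\ell_i/\epsilon\}$. The program lowers this cost by removing from expensive rows the directions in which they jointly carry little weight.

**Theorem 5.1 (Arbitrary Costs).** *For every $Z$, all costs, and every $\epsilon\in(0,1)$,*
$$\tfrac1{18}\,\mathcal S(600\epsilon)\ \le\ \mathrm{OPT}(\epsilon)\ \le\ (1+m\epsilon)\,\mathcal S(\epsilon/18).$$
*Moreover, suppose a method achieves $\mathcal E\le\epsilon\mathcal R^2$ with probability at least $2/3$ on every admissible input. Then its worst-case expected cost is at least $\mathcal S(200\epsilon)/18$.*

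*Proof.* Let $\eta=\epsilon/18$. Take $v_i=u_i$ when $\ell_i>\eta$, and take the other $v_i$ from a minimizer for $\Gamma(\eta)$. Then $\alpha\le\eta$. Apply Lemma 3.3, followed by one $\eta$-correction. The expected excess is at most $2\eta\cdot9\mathcal R^2=\epsilon\mathcal R^2$. By (3.1), row $i$ is read with probability at most
$$\pi_i+8m(1-\pi_i)\|v_i\|^2=(1+8m\eta)\pi_i\le(1+m\epsilon)\min\{1,\|v_i\|^2/\eta\}.$$
This proves the upper bound.

The last assertion is proved in Appendix B. It implies the first inequality, because by Markov's inequality an $\epsilon$-accurate method has $\mathcal E\le3\epsilon\mathcal R^2$ with probability at least $2/3$. ∎

In the regime $\epsilon=O(1/\log 2r)$ assumed in [12], Theorem 5.1 determines the optimum up to absolute constants in the cost and the accuracy.

For entrywise reading, (5.1) has a closed form. Let $\sigma_{jk}$ be the singular values of the submatrix of $U$ whose rows satisfy $(i,j)\in E$ and $\ell_i\le\epsilon$. By Weyl's inequality, a perturbation of norm $\sqrt\epsilon$ lowers each singular value by at most $\sqrt\epsilon$, and soft thresholding attains this. Hence
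$$\mathcal S(\epsilon)=\#\{(i,j)\in E:\ell_i>\epsilon\}+\sum_{j,k}\Big(\frac{\sigma_{jk}}{\sqrt\epsilon}-1\Big)_+^2 .$$
Each term of the sum has the form of the minimax sample size of Hodges and Lehmann [10] for a bounded scalar mean. The method can be run on each column separately, so $m$ does not grow with $n$.

## 6. Conclusions

For small $\epsilon$, and unless the problem is very sparse, a least squares solve must read $\sum_ic_i\ell_i/(\ell_i+\epsilon)$ nonzeros to leading order. A cost-oblivious method built on the sampler of [12] attains this. Further savings require information about the values, such as the fiber norms, or enough sparsity for Theorem 5.1 to improve on leverage scores.

These results concern the data read in one solve, and we report no experiments. The rules in Theorems 4.4 and 5.1 are optimal in that measure, but we do not know how to implement them in time independent of the number of nonempty fibers. We also do not know whether the term $\kappa^{1/3}P^{2/3}$ has the best possible order.

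## Appendix A. Proof of Lemma 4.1

By rescaling $y$, we may assume $\lambda=1$. If $P<\kappa$ or $P=0$, the claimed lower bound is not positive, so assume $P\ge\kappa>0$. Rows with $\pi_i=0$ contribute nothing to $\Theta_*$. We fix $y_i=w_i$ on them and omit them below.

### A.1. The distribution

Let $K=\lceil(P/\kappa)^{1/3}\rceil$. Assign row $i$ to the class $k(i)=\lceil K\pi_i\rceil\in[K]$. Put $b_k=1-k/K$ and $a_i=b_{k(i)}$. Then
$$a_i\ge0,\qquad 1-\pi_i-\tfrac1K\le a_i\le1-\pi_i,\qquad\sum_{k=1}^Kb_k^2\le\tfrac K3.\tag{A.1}$$

Let $g_i=\sqrt{c_i/\ell_i}\;u_i$ and $z_i=w_i\sqrt{\ell_i/c_i}$. Thus $\|g_i\|^2=c_i$ and $\pi_i=\min\{1,z_i\}$.

Draw independent vectors $\theta_1,\dots,\theta_K\sim N\big(0,(Kc_{\max})^{-1}I_r\big)$, and set $\phi_i=g_i^\top\theta_{k(i)}$. Then $\mathbb E\phi_i^2\le1/K$. Given $\theta=(\theta_1,\dots,\theta_K)$, draw independent signs $s_i\in\{\pm1\}$ with means $\sin\phi_i$, and let $y_i=w_is_i$. The exact solution is
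$$\Theta_*=\sum_iz_is_ig_i .$$

### A.2. A lower bound on the excess

By averaging over its random choices, we may assume that the method is deterministic. It has finitely many possible transcripts $h$. Each one determines the set $Q$, the signs on $Q$, and the output $\Theta_h$. If $\varphi$ is the density of $\theta$, then the joint density of $(h,\theta)$ is
$$f_h(\theta)=\varphi(\theta)\prod_{i\in Q}\frac{1+s_i\sin\phi_i}2 .$$
Given $(h,\theta)$, the unread signs remain independent with means $\sin\phi_i$. The conditional mean of $\Theta_*$ is therefore
$$\mu_h(\theta)=\sum_{i\in Q}z_is_ig_i+\sum_{i\notin Q}z_i\sin\phi_i\;g_i ,$$
and
$$\mathbb E\,\mathcal E=\mathbb E\sum_{i\notin Q}c_iz_i^2\cos^2\phi_i+\mathbb E\|\mu_h(\theta)-\Theta_h\|^2.\tag{A.2}$$

For almost every $\theta$, define
$$\Psi=-\sum_kb_k\nabla_{\theta_k}\log f_h=Kc_{\max}\sum_kb_k\theta_k-\sum_{i\in Q}a_i\xi_ig_i,\qquad\xi_i=\frac{s_i\cos\phi_i}{1+s_i\sin\phi_i}.$$
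Given $\theta$, the variables $\xi_i$ are independent, and direct calculation shows that they have mean zero and variance one. Each index is chosen before its sign is seen. So, given $\theta$, the sum over $Q$ in the order of reading is a martingale. With (A.1), this gives
$$\mathbb E\|\Psi\|^2=K\kappa\sum_kb_k^2+\mathbb E\sum_{i\in Q}a_i^2c_i\le\frac{K^2\kappa}3+\mathbb E\sum_{i\in Q}a_i^2c_i.\tag{A.3}$$

Each $f_h$ is smooth with Gaussian decay, and $\mu_h$ is smooth and bounded. Integrating by parts separately for each $h$ yields
$$\mathbb E\langle\mu_h-\Theta_h,\Psi\rangle=\mathbb E\sum_kb_k\operatorname{div}_{\theta_k}\mu_h=\mathbb E\sum_{i\notin Q}a_ic_iz_i\cos\phi_i.\tag{A.4}$$

Apply $\|x\|^2\ge2\langle x,\Psi\rangle-\|\Psi\|^2$ with $x=\mu_h-\Theta_h$. Combining (A.2)–(A.4) and adding the cost gives
$$\mathbb E[c(Q)+\mathcal E]\ge\mathbb E\Big[\sum_{i\in Q}c_i(1-a_i^2)+\sum_{i\notin Q}c_i\big(2a_iz_i\cos\phi_i+z_i^2\cos^2\phi_i\big)\Big]-\frac{K^2\kappa}3.\tag{A.5}$$

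### A.3. Removing the dependence on the method

Let $\psi_i=2a_i\pi_i\cos\phi_i+\pi_i^2\cos^2\phi_i$. We claim that row $i$ contributes at least $c_i\psi_i$ to (A.5), whether or not it is read.

- If $i\in Q$, then $\psi_i\le(a_i+\pi_i)^2-a_i^2\le1-a_i^2$ by (A.1).
- If $i\notin Q$ and $z_i\le1$, then $z_i=\pi_i$, and equality holds.
- If $i\notin Q$ and $z_i>1$, then $a_i=0$ and $z_i>\pi_i$, which gives the claim.

The variables $\psi_i$ do not depend on the method. Since $\mathbb E\cos\phi_i\ge1-1/(2K)$ and $\mathbb E\cos^2\phi_i\ge1-1/K$, (A.1) gives
$$\mathbb E\psi_i\ge2a_i\pi_i+\pi_i^2-\frac{\pi_i(a_i+\pi_i)}K\ge\pi_i(2-\pi_i)-\frac{3\pi_i}K .$$
Therefore
$$\mathbb E[c(Q)+\mathcal E]\ge\sum_ic_i\pi_i(2-\pi_i)-\frac{3P}K-\frac{K^2\kappa}3 .$$
Write $K=t(P/\kappa)^{1/3}$, where $1\le t\le2$. The two subtracted terms sum to $(3/t+t^2/3)\kappa^{1/3}P^{2/3}$, which is at most $4\kappa^{1/3}P^{2/3}$. ∎

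## Appendix B. Proof of the lower bound in Theorem 5.1

Suppose a method succeeds with probability at least $2/3$, at expected cost at most $q$, on every admissible input. Put $\eta=200\epsilon$. We bound the two terms of $\mathcal S(\eta)$ separately.

### B.1. Rows with large leverage scores

Let $\ell_i>\eta$ and $c_i>0$. The event that the method outputs zero without reading row $i$ has the same probability on the inputs $y=0$ and $y=e_i$. On $e_i$, the output zero has excess $\ell_i>\epsilon\ge\epsilon\mathcal R^2$. So this event has probability at most $1/3$.

On $y=0$, the method must output zero with probability at least $2/3$. It therefore reads row $i$ with probability at least $1/3$ on that input. Summing over $i$ gives
$$\sum_{\ell_i>\eta}c_i\le3q.\tag{B.1}$$

### B.2. Rows with small leverage scores

Let $\Gamma=\Gamma(\eta)$, which we may assume is positive. The point $v_i=u_i$ is strictly feasible in (5.1). By strong duality, there is a matrix $W\succeq0$ with
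$$\Gamma=T-\eta\operatorname{tr}W,\qquad T=\sum_{\ell_i\le\eta}\tau_i,\qquad\tau_i=\min_v\big\{c_i\|v\|^2+(u_i-v)^\top W(u_i-v)\big\}.$$
Let $v_i$ attain the last minimum, and put $\beta_i=u_i-v_i$ and $\sigma_i^2=c_i\|v_i\|^2$. Stationarity gives $W\beta_i=c_iv_i$, and the choice $v=u_i$ gives $\tau_i\le c_i\ell_i$. Hence
$$\tau_i=\sigma_i^2+\beta_i^\top W\beta_i=u_i^\top W\beta_i,\qquad\|W\beta_i\|^2=c_i\sigma_i^2,\qquad\tau_i\le\eta c_i.\tag{B.2}$$

Call row $i$ *active* if $\ell_i\le\eta$ and $\tau_i>0$. By (B.2), active rows have $c_i>0$ and $\sigma_i>0$. Draw $\theta\sim N(0,I_r)$ and independent standard normal variables $\zeta_i$. Set
$$y_i=\beta_i^\top W^{1/2}\theta+\sigma_i\zeta_i$$
on active rows, and $y_i=0$ elsewhere. This input is admissible, and $\mathbb E\|y\|^2=T$. The sums below run over active rows.

Fix the random choices of the method. The event that it reads exactly a given set $Q$ depends only on $(y_i)_{i\in Q}$. So, given the transcript, $\theta$ is Gaussian with covariance $J^{-1}$, and $\Theta_*$ is the sum of a known vector, $F\theta$, and independent Gaussian noise, where
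$$J=I+\sum_{i\in Q}\frac{W^{1/2}\beta_i\beta_i^\top W^{1/2}}{\sigma_i^2},\qquad F=\sum_{i\notin Q}u_i\beta_i^\top W^{1/2}.$$
Let $\Sigma$ be the conditional covariance of $\Theta_*$. Expanding $\|J^{-1/2}F^\top-\eta J^{1/2}W^{1/2}\|_F^2\ge0$ and using (B.2), we obtain
$$\operatorname{tr}\Sigma\ge\operatorname{tr}(FJ^{-1}F^\top)\ge2\eta\sum_{i\notin Q}\tau_i-\eta^2\big(\operatorname{tr}W+c(Q)\big)\ge\eta T+\eta\big(\Gamma-3\eta\,c(Q)\big).$$
In particular, $\operatorname{tr}\Sigma\ge\eta T$ whenever $c(Q)\le\Gamma/(3\eta)$.

A Gaussian vector $g$ with covariance $\Sigma$ and any mean satisfies, for $x>0$,
$$\Pr(\|g\|^2\le x)\le e^{1/2}\,\mathbb E\,e^{-\|g\|^2/(2x)}\le e^{1/2}\det(I+\Sigma/x)^{-1/2}\le\sqrt{ex/\operatorname{tr}\Sigma}.\tag{B.3}$$

If the method succeeds, then $\mathcal E\le\epsilon\|y\|^2$, so at least one of the following events occurs.

1. We have $\|y\|^2>8T$. This has probability at most $1/8$.
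2. We have $c(Q)>\Gamma/(3\eta)$. This has probability at most $3\eta q/\Gamma$.
3. We have $c(Q)\le\Gamma/(3\eta)$ and $\mathcal E\le8\epsilon T$. By (B.3), this has probability at most $\sqrt{8e/200}<1/3$.

Thus $2/3\le1/8+3\eta q/\Gamma+1/3$, which gives $\Gamma/\eta\le15q$. Together with (B.1), this proves $\mathcal S(200\epsilon)\le18q$. ∎

## References

[1] V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel, *Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition*, NeurIPS, 2023; arXiv:2301.12584.

[2] X. Chen and E. Price, *Active regression via linear-sample sparsification*, COLT, 2019.

[3] D. Cheng, R. Peng, I. Perros, and Y. Liu, *SPALS: Fast alternating least squares via implicit leverage scores sampling*, NIPS, 2016.

[4] M. Dereziński, K. L. Clarkson, M. W. Mahoney, and M. K. Warmuth, *Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression*, COLT, 2019; arXiv:1902.00995.

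[5] A. Gajjar, S. Kumar, A. Makkar, C. Musco, and Y. Zhou, *Improved leverage score sampling for constrained active linear regression*, arXiv:2611.23801, 2026.

[6] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995).

[7] V. P. Godambe and V. M. Joshi, *Admissibility and Bayes estimation in sampling finite populations. I*, Ann. Math. Statist., 36 (1965).

[8] J. Hájek, *Optimum strategy and other problems in probability sampling*, Časopis Pěst. Mat., 84 (1959).

[9] K. Hayashi, S. G. Aksoy, G. Ballard, and H. Park, *Randomized algorithms for symmetric nonnegative matrix factorization*, SIAM J. Matrix Anal. Appl., 46 (2025).

[10] J. L. Hodges, Jr. and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist., 21 (1950).

[11] D. G. Horvitz and D. J. Thompson, *A generalization of sampling without replacement from a finite universe*, J. Amer. Statist. Assoc., 47 (1952).

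[12] B. W. Larsen and T. G. Kolda, *Practical leverage-based sampling for low-rank tensor decomposition*, SIAM J. Matrix Anal. Appl., 43 (2022); arXiv:2006.16438.

[13] B. W. Larsen and T. G. Kolda, *Revisiting approximate leverage score sketching for matrix least squares*, arXiv:2201.10638.

[14] P. Ma, X. Zhang, X. Xing, J. Ma, and M. W. Mahoney, *Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms*, AISTATS, 2020.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
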